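\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\bT}{\mathbf T}
\newcommand{\bL}{\mathbf L}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\dd}{\partial}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\emp}{\mathrm{emp}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

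\title{A Linear Response Laplace Formula for Singular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that Laplace's formula holds in singular models, up to a factor bounded in probability, once the minimum is replaced by a posterior draw and the Hessian by a Gram matrix of susceptibilities. Measurements on $d$ nested slices through the draw determine in this sense the partition functions of all $2^d$ coordinate slices. Averaged over draws, they also determine the mutual information between a random finite perturbation of the data and any set of weights, up to an additive constant. We assume that parameter space is a box and that the losses and the log prior lie in a fixed finite-dimensional space of Lipschitz subanalytic functions. The errors are then uniform in the sample size, the temperature and the size of the perturbation. This covers population posteriors of analytic models, and empirical posteriors of analytic or ReLU networks on a finite data space.
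\end{abstract}

\maketitle

\section{Introduction}

\emph{Susceptibilities} \cite{lang2,lang3} are used to infer which parts of a neural network encode which patterns in its data. One frees a set of weights, freezes the others at a trained parameter, and measures how the posterior on the resulting slice $S$ responds to a change in the data. Elliott and Murfet \cite{EM} develop the theory of these measurements for a fixed submanifold $S$, and prove that the gap between the empirical and population quantities tends to zero as $n\beta\to\infty$ and $\beta\to0$. Their estimator leaves out the partition function ratio $Z^S/Z^W$, which multiplies the susceptibility and can be as large or as small as a power of $n\beta$.

Behind this omission lies a more basic question. A susceptibility is a first derivative. The claim that a set of weights encodes a pattern concerns finite changes in the data, and the whole marginal posterior of those weights. Why should the first tell us the second? In a regular model the answer is Laplace's formula: the Hessian governs every slice and every marginal, and together with the influence function it governs the information that the weights carry. In a singular model the Hessian fails, and Watanabe's theory \cite{Wat09} treats each fixed slice through its own resolution of singularities.

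We show that a single matrix still governs all the slices, and that its entries are susceptibilities. Let $W=[0,1]^d$ and consider the posteriors
\[
\Pi^h\propto e^{-G^h(w)}\,dw,\qquad G^h=G_0+\sum_{a=1}^m h_aG_a,\qquad h\in[0,1]^m .
\]
The main example is $G_0=n\beta K-\log\varphi$, for a loss $K$ and a prior $\varphi$, with $G_a=n\beta\,\Delta K_a$ the loss variation caused by the $a$-th perturbation of the data. Define the conditional distribution functions and their \emph{response matrices} by
\[
T_i(h,w)=\Pi^h\big(u_i\le w_i\mid u_{<i}=w_{<i}\big),\qquad L=\frac{\dd T}{\dd w},\qquad B=\frac{\dd T}{\dd h}.
\]
The $i$-th rows of $L$ and $B$ are computed from covariances and means under the posterior restricted to one slice (Lemma \ref{covariance}). Put
\[
H=L^TL,\qquad \Sigma=H^{-1},\qquad V=-L^{-1}B .
\]
For $A\subset[d]=\{1,\dots,d\}$ let $Z_A(h,w)$ be the integral of $e^{-G^h}$ over the slice through $w$ on which the weights in $A$ are free and the rest are frozen. Subscripts on matrices select rows and columns.

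\begin{theorem}\label{main}
Let $\cE$ be a finite-dimensional space of Lipschitz subanalytic functions on $W=[0,1]^d$ and let $m\ge0$. There are $C,c>0$, depending only on $\cE$ and $m$, such that the following holds for all $G_0,\dots,G_m\in\cE$. Draw $h$ uniformly from $[0,1]^m$, draw $w$ from $\Pi^h$, and evaluate the response matrices at $(h,w)$.
\begin{enumerate}
\item For every $s\ge0$, with probability at least $1-Ce^{-cs}$ we have for all $A\subset[d]$
\[
e^{-s}\ \le\ \frac{Z_A(h,w)}{e^{-G^h(w)}\det(H_{AA})^{-1/2}}\ \le\ e^{s}.
\]
\item For every $U\subset[d]$ the mutual information between $h$ and the weights $w_U$ satisfies
\[
\Big|\,\mathcal I(h;w_U)-\tfrac12\,\EE\log\det\big(I_m+V_U^T(\Sigma_{UU})^{-1}V_U\big)\Big|\le C .
\]
\end{enumerate}
\end{theorem}

Part (1) is Laplace's formula on every slice at once. It gives the omitted ratio $Z^S/Z^W$ up to a bounded factor (Corollary \ref{ratio}). Part (2) is the formula for the information in a linear Gaussian channel with gain $V$ and noise covariance $\Sigma$. For one perturbation it says that the information held by a set of weights is the average logarithm of one plus the signal-to-noise ratio of their linear response, halved. The quantities being approximated typically grow like $\log(n\beta)$, while the error stays bounded. Nothing is assumed about the minima of the loss, and the perturbation may carry the model through phase transitions. On a finite data space the constants do not even depend on the true distribution or on the sample (Example \ref{ex:emp}).

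Both parts follow from a delta method for arbitrary subanalytic features of the weights (Theorem \ref{delta}). To prove it we dominate the posterior by a measure of comparable mass whose triangular transport map is definable in an o-minimal structure (\S\ref{sec:reference}). This map carries the posterior to a density of bounded variation on the unit cube, where the formula follows from uniform bounds on the volumes of definable sets (\S\ref{sec:laplace}). No resolution of singularities is needed for Theorem \ref{main}.

In \S\ref{sec:empirical} we turn to estimation. For analytic models in Watanabe's standard form, with no finiteness condition on the data space, we prove part (1) for the unperturbed empirical posterior with error bounded in probability. We also show that the empirical $L$ has relative error $O_p(\sqrt\beta)$. Appendix \ref{app:greedy} deduces from part (1) that greedy search finds the $k$ most critical weights, up to a bounded loss in free energy.

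The results have three limitations. The constants are not explicit and they depend on the model. The base point must be typical for the posterior: at an exact singular minimizer no matrix need satisfy part (1), and at a Bayesian draw measured at inverse temperature $\beta$ the error can be of order $\log(1/\beta)$ (\S\ref{sec:examples}). Finally, we assume exact posterior sampling and do not study Langevin discretizations.

\subsection{Related work}

Restricted posteriors enter interpretability through the refined learning coefficients of \cite{lang1} and the susceptibilities of \cite{lang2}. Patterning \cite{patterning} inverts the response to design data. The closest work is \cite{EM}, whose observables are derivatives of delta distributions on submanifolds, together with the primer \cite{primer}. For a fixed analytic loss on a fixed slice, the asymptotics of the partition function are those of \cite{Wat09}; see \cite{Ievlev} for Laplace asymptotics near stratified minimum sets. Nakamura and Matsugu \cite{NM} study posterior loss covariances in singular models. Kariya \cite{Kariya} separates the response to a new observation into marginal and within-fiber parts and computes these in mixture and product models. We know of no earlier formula relating all the slices or marginals of a general singular posterior to one matrix.

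The map $T$ is due to Rosenblatt \cite{Ros} and Knothe \cite{Kno}. For the $d$ nested sets $A=\{i,\dots,d\}$, part (1) is an exact identity, which underlies Chib's method \cite{Chib}. The content of the theorem lies in the other sets. The matrix $V$ is the implicit reparameterization gradient of \cite{FMM,JO}. Spantini, Bigoni and Marzouk \cite{SBM} relate sparsity of triangular maps to exact conditional independence. For regular models, expressions for mutual information as an average log determinant go back to Clarke and Barron \cite{CB} and Brunel and Nadal \cite{BN}.

We rely on the integration theory of subanalytic functions \cite{CLR,CM}. The technique of bounding the measure of an image by the volume of a definable section comes from the quantitative Sard theory of Yomdin and Comte \cite{YC}.

\section{Setup}

Throughout, $W=[0,1]^d$; any box reduces to this by rescaling. \emph{Subanalytic} means globally subanalytic. This class contains the functions analytic near a compact box and the semialgebraic functions, and it is closed under composition.

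\begin{definition}
A \emph{potential space} is a finite-dimensional vector space $\cE$ of Lipschitz subanalytic functions on $W$. Given $G_0,\dots,G_m\in\cE$ we write $\mu$ for the joint law, and also the joint density, of $v=(h,w)$, where $h$ is uniform on $[0,1]^m$ and $w\sim\Pi^h$. We allow $m=0$. Put $\bar d=m+d$ and $\II=(0,1)^{\bar d}$.
\end{definition}

To describe the examples we use the notation of \cite{EM}. Let $q$ be the true distribution on a data space $X$, let $f(x,w)=\log\big(q(x)/p(x|w)\big)$, and let $\xi_1,\dots,\xi_m\in L^2(q)$ be perturbations of mean zero. Set
\[
K=\int_X f(x,\cdot)\,q(x)\,dx,\qquad \Delta K_a=\int_X\xi_a(x)f(x,\cdot)\,q(x)\,dx .
\]
The averages of $f$ and $\xi_af$ over a sample $x_1,\dots,x_n$ are denoted $K_n$ and $\Delta K_{n,a}$. The prior $\varphi$ is positive and analytic near $W$. The posteriors $\Pi^\pop_{n,\beta}$ and $\Pi^\emp_{n,\beta}$ have densities proportional to $e^{-n\beta K}\varphi$ and $e^{-n\beta K_n}\varphi$.

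\begin{example}[Population posteriors]\label{ex:pop}
Suppose $f$ is \emph{$L^2(q)$-valued analytic} near $W$, meaning that it is locally a power series in $w$ converging absolutely in $L^2(q)$. Then $K$, $\log\varphi$ and the $\Delta K_a$ span a potential space. If $G_0=n\beta K-\log\varphi$ and $G_a=n\beta\epsilon_a\Delta K_a$, then $\Pi^h$ is the population posterior for $(1+\sum_ah_a\epsilon_a\xi_a)q$. Theorem \ref{main} is uniform in $n$, $\beta$ and the sizes $\epsilon_a$.
\end{example}

\begin{example}[Empirical posteriors]\label{ex:emp}
Suppose the functions $\log p(x|\cdot)$, $x\in X$, all lie in one potential space. This holds for polynomial networks with squared loss. It also holds when $X$ is finite and the model is a network with analytic or ReLU activations and a softmax output, such as a language model with bounded context. Adjoin $\log\varphi$ and the quadratic polynomials to obtain $\cE$. Then
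\[
G_0=n\beta K_n-\log\varphi+\tfrac\gamma2\|w-w_0\|^2\qquad\text{and}\qquad G_a=n\beta\epsilon_a\Delta K_{n,a}
\]
lie in $\cE$ for every sample, every $q$, all perturbations and all hyperparameters. So Theorem \ref{main} applies to each sample separately, with constants depending only on the model, the prior and $m$.
\end{example}

\begin{definition}
For $w\in W$ and $A\subset[d]$, the \emph{slice} $S_A(w)$ is the set of $u\in W$ with $u_j=w_j$ for all $j\notin A$. Its partition function is $Z_A=\int_{S_A(w)}e^{-G^h}du_A$, with $Z_\emptyset=e^{-G^h(w)}$. The \emph{restricted posterior} is $Z_A^{-1}e^{-G^h}du_A$. We write $\EE_i$ and $\Cov_i$ for the mean and covariance under the restricted posterior with $A=\{i,\dots,d\}$.
\end{definition}

Thus $T_i=\EE_i[\eta_i]$, where $\eta_i(u)=\mathbf 1\{u_i\le w_i\}$. For fixed potentials the map $T$ is Lipschitz, so $L$ and $B$ exist almost everywhere. The matrix $L$ is lower triangular.

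\begin{lemma}[Covariance lemma]\label{covariance}
For almost every $(h,w)$,
\[
B_{ia}=-\Cov_i(\eta_i,G_a),\qquad L_{ij}=-\Cov_i(\eta_i,\dd_jG^h)\quad(j<i),
\]
\[
L_{ii}=\frac{Z_{\{i+1,\dots,d\}}}{Z_{\{i,\dots,d\}}}=1-\EE_i\big[(u_i-1+\eta_i)\,\dd_iG^h\big].
\]
In particular $\det L=e^{-G^h(w)}/Z_{[d]}$.
\end{lemma}

\begin{proof}
The first two formulas follow from the quotient rule. We may differentiate under the integral because $G^h$ is Lipschitz and, by Fubini's theorem, $\dd_jG^h$ exists almost everywhere on almost every slice. Let $p$ be the density of $u_i$ under $\EE_i$. Then $L_{ii}=p(w_i)$, which is the stated ratio. Integration by parts gives
\[
\int_0^{w_i}u\,p'(u)\,du+\int_{w_i}^1(u-1)\,p'(u)\,du=p(w_i)-1,
\]
and the left side equals $-\EE_i[(u_i-1+\eta_i)\dd_iG^h]$. The product of the $L_{ii}$ telescopes.
\end{proof}

\begin{remark}
Let $\mathcal O=(\eta_i-T_i)\delta_S$ with $S=S_{\{i,\dots,d\}}(w)$. In the terminology of \cite{EM}, $B_{ia}/(n\beta\epsilon_a)$ is the renormalized susceptibility of $\mathcal O$ to $\xi_a$. Up to sign, $L_{ij}$ is the value of the first order differential observable $\dd_j\mathcal O$ on $e^{-G^h}/Z_{\{i,\dots,d\}}$. Our observables differ from those of \cite{EM} in having a step function as coefficient and a random slice as support.
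\end{remark}

\begin{remark}
Consider a Gaussian posterior on $\RR^d$ with mean $w_h$ and precision $P^TP$, where $P$ is lower triangular with positive diagonal. Then $T_i$ is the standard normal distribution function of $(P(w-w_h))_i$. So $L$ is $P$ multiplied on the left by a diagonal matrix of order one, $H$ is comparable to the Hessian, and $V=\dd w_h/\dd h$ is the classical influence function.
\end{remark}

It is convenient to treat $h$ and $w$ together. The \emph{Rosenblatt map} of a positive density on $\II$ has as its $i$-th component the conditional distribution function of $v_i$ given $v_{<i}$. It is a bijection of $\II$ when the density is bounded above and below. For each fixed $v_{<i}$ it sends the conditional law of $v_{\ge i}$ to Lebesgue measure \cite{Ros}. The Rosenblatt map of $\mu$ is $\bT(h,w)=(h,T(h,w))$, and we put
\begin{equation}\label{blocks}
\bL=D\bT=\begin{pmatrix}I_m&0\\B&L\end{pmatrix},\qquad
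\bS=\bL^{-1}\bL^{-T}=\begin{pmatrix}I_m&V^T\\V&VV^T+\Sigma\end{pmatrix}.
\end{equation}

\begin{definition}
A \emph{feature} is a subanalytic map $g\colon\II\to\RR^k$ whose derivative has rank $k$ almost everywhere. We write $p_g$ for the density of $g(v)$ when $v\sim\mu$. For a random variable $Y$ depending on the potentials, we write $Y=O_*(1)$ if there are $C,c>0$ such that $\mu(|Y|>s)\le Ce^{-cs}$ for all $s\ge0$ and all $G_0,\dots,G_m\in\cE$.
\end{definition}

The letter $C$ denotes constants that may change from line to line. They may depend on $\cE$, $m$ and a chosen feature, and never on the potentials.

\section{Tame Reference Measures}\label{sec:reference}

\emph{Definable} will mean definable in $\RR_{\mathrm{an},\exp}$, the structure generated by the subanalytic sets and the exponential function. A function is \emph{constructible} if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. Constructible functions are definable. We use four published facts.

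\begin{enumerate}
\item[(T1)] $\RR_{\mathrm{an},\exp}$ is o-minimal \cite{vdDM94}, with the following consequences \cite{vdDM96}. In a definable family of functions of one variable, each member is $C^2$ and monotone on the intervals cut out by a bounded number of points, which depend definably on the parameter. A definable map is $C^1$ off a definable set of lower dimension. A definable family of nonempty sets has a definable choice function.
\item[(T2)] In a definable family of subsets of $\II$ of dimension at most $k$, the Hausdorff measure $\cH^k$ is uniformly bounded. This follows from the Cauchy--Crofton formula; see \cite[Chapter 5]{YC}.
\item[(T3)] If $F(\theta,u)$ is subanalytic and integrable in $u$ for each $\theta$, then $\theta\mapsto\int F(\theta,u)\,du$ is constructible \cite{CLR}, \cite[Theorem 1.3]{CM}.
\item[(T4)] Let $F(\theta,s)$ be subanalytic, with $s\in\RR$. For each $\theta$, a bounded number of points cut the line into intervals on each of which $F(\theta,s)=b\,|s-s_0|^e\,u(s)$. Here $b$ is constant, $s_0$ lies outside the interval, and $|e|$, $|u|$, $1/|u|$ are bounded independently of $\theta$ \cite{Par,LR}, \cite[Theorem 2.4]{CM}.
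\end{enumerate}

Fact (T3) does not apply to $e^{-G}$ uniformly in $G\in\cE$, so we cannot assume that $T$ is definable. We will replace $e^{-G}$ by a function to which it does apply.

\subsection{Volume lemmas}

\begin{lemma}\label{slow}
Let $F(\theta,s)$ be constructible, with $s\in\RR$. There is $C>1$ such that every bounded interval $J$ on which $F(\theta,\cdot)>0$ contains an interval of length at least $|J|/C$ on which $\sup F(\theta,\cdot)\le C\inf F(\theta,\cdot)$.
\end{lemma}

\begin{proof}
Suppose first that $F$ is subanalytic. One of the intervals of (T4) meets $J$ in an interval of length at least $|J|/C$. On the middle third of this intersection $|s-s_0|$ varies by a factor at most $2$, and the claim follows.

In general write $F=P(u_1,\dots,u_k,\log y_1,\dots,\log y_l)$, with $P$ a polynomial and $u_i,y_j$ subanalytic. Apply the first case to $y_1,\dots,y_l$ in turn. We obtain an interval $J'\subset J$ of length at least $|J|/C'$ on which each $y_j$ varies by a factor at most $C'$. Choose $s_1\in J'$. On $J'$ we have
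\[
\log y_j(\theta,s)=c_j+\log\big(y_j(\theta,s)/y_j(\theta,s_1)\big),\qquad c_j=\log y_j(\theta,s_1).
\]
The restriction of $\log$ to $[1/C',C']$ is subanalytic. So on $J'$ the function $F(\theta,\cdot)$ agrees with a member of a fixed subanalytic family, with parameters $(\theta,s_1,c_1,\dots,c_l)$. Apply the first case to that family.
\end{proof}

\begin{lemma}\label{majorant}
There is a definable family of functions $r_G$ on $W$, indexed by $G\in\cE$, such that
\[
e^{-G}\le r_G\le Ce^{-\min G},\qquad \int_Wr_G\le C\int_We^{-G},
\]
and such that the Rosenblatt maps of the densities $\nu_G=r_G/\int r_G$ form a definable family.
\end{lemma}

\begin{proof}
Let $\cV(s)=\vol\{w:G(w)\le s\}$. This is constructible in $(G,s)$ by (T3). It is nondecreasing in $s$, and positive for $s>s_0=\min G$. By (T1), boundedly many points cut $(s_0,\infty)$ into intervals $(\alpha,\alpha')$ on which $\cV$ is $C^1$ and $\psi=(\log\cV)'$ is monotone. Let $C$ be the constant of Lemma \ref{slow} for $\cV$, and put $\kappa=C\log C$.

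If $\psi$ is nonincreasing, apply that lemma to $(\alpha,s)$. On the resulting interval $\log\cV$ increases by at least $\psi(s)(s-\alpha)/C$ and by at most $\log C$. Hence $\psi(s)\le\kappa/(s-\alpha)$. If $\psi$ is nondecreasing, the same argument on $(s,\alpha')$ gives $\psi(s)\le\kappa/(\alpha'-s)$. When $\alpha'=\infty$ we use arbitrarily long intervals and get $\psi=0$. In all cases integration gives
\[
\cV(s)\le(s-\alpha)^\kappa\,\cV(\alpha+1)\qquad\text{for }\alpha+1\le s\le\alpha'-1 .
\]
In the nondecreasing case this uses $(\alpha'-\alpha-1)/(\alpha'-s)\le s-\alpha$.

Add the point $\alpha'-1$ to the partition whenever $\alpha<\alpha'-1<\infty$. We obtain points $s_0<\dots<s_N<s_{N+1}=\infty$, boundedly many and definable in $G$, with
\begin{equation}\label{growth}
\cV(s)\le(1+s-s_j)^\kappa\,\cV(s_j+1)\qquad\text{for }s_j\le s<s_{j+1}.
\end{equation}
Indeed, for $s\le s_j+1$ this is monotonicity, and otherwise the previous bound applies.

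Fix an integer $\ell\ge\kappa+2$, let $C_1=\sup_{y\ge0}(1+y)^\ell e^{-y}$, and define
\[
r_G(w)=C_1\,e^{-s_j}\,\big(1+G(w)-s_j\big)^{-\ell}\qquad\text{where }s_j\le G(w)<s_{j+1}.
\]
The pointwise bounds are immediate. Divide the $j$-th region into the shells $s_j+i\le G<s_j+i+1$. By \eqref{growth} its contribution to $\int r_G$ is at most
\[
C_1e^{-s_j}\,\cV(s_j+1)\sum_{i\ge0}\frac{(2+i)^\kappa}{(1+i)^{\ell}}\le Ce^{-s_j-1}\,\cV(s_j+1)\le C\int_We^{-G}.
\]
Summing over $j$ proves the integral bound.

Finally, regard the numbers $s_j$ and $c_j=e^{-s_j}$ as independent parameters. Then $r_G(w)$ is a subanalytic function of $(G,(s_j),(c_j),w)$, bounded in $w$. Its partial integrals are constructible by (T3). They remain definable when we substitute the definable values of $s_j$ and $c_j$. The components of the Rosenblatt map are ratios of such integrals.
\end{proof}

The several centers $s_j$ are needed because the posterior may be carried by local minima of different depths.

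\subsection{The reference chart}

For a Borel function $F$ on $\II$, let $\|F\|$ be the sum of $\sup|F|$ and the supremum of the total variation of $F$ along lines parallel to the axes. We will use the following properties.
\begin{itemize}
\item $\|FF'\|\le\|F\|\,\|F'\|$, and $\|1/F\|$ is bounded in terms of $\|F\|$ and $\inf F$ when $\inf F>0$.
\item Integrating out some coordinates does not increase the norm.
\item If $\|F\|<\infty$ then $\dd_jF$ exists almost everywhere and $\int_\II|\dd_jF|\le\|F\|$.
\item A uniformly bounded definable family has uniformly bounded norm, by (T1).
\end{itemize}

\begin{definition}
The \emph{reference density} of $(G_0,\dots,G_m)$ is $\nu(h,w)=\nu_{G^h}(w)$. The \emph{reference chart} $\Phi\colon\II\to\II$ is the inverse of its Rosenblatt map.
\end{definition}

\begin{prop}\label{chart}
The reference charts form a definable family. Each sends Lebesgue measure to $\nu$, and is $C^1$ with invertible derivative on an open set of full measure. The density $\rho=(\mu/\nu)\circ\Phi$ of $\Phi^{-1}(v)$, for $v\sim\mu$, satisfies $\|\rho\|\le C$.
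\end{prop}

\begin{proof}
For fixed potentials $\nu$ is bounded above and below. So $\Phi$ is well defined, and both $\Phi$ and its inverse preserve null sets. They are definable by Lemma \ref{majorant}, hence $C^1$ on open sets of full measure. The chain rule then shows that $D\Phi$ is invertible on an open set of full measure.

The chart preserves the coordinates $h$. The function $\bar\rho=(e^{-G^h}/r_{G^h})\circ\Phi$ is definable with values in $(0,1]$, so $\|\bar\rho\|\le C$. Its integral over the last $d$ coordinates is
\[
c(h)=\int_We^{-G^h}\Big/\int_Wr_{G^h}\ge1/C ,
\]
and $\|c\|\le\|\bar\rho\|$. Since $\rho=\bar\rho/c$, the bound follows.
\end{proof}

\section{The Laplace Formula}\label{sec:laplace}

\subsection{Two lemmas on the cube}

The first lemma says that a definable map typically concentrates Lebesgue measure by the amount that its derivative predicts.

\begin{lemma}\label{tamedelta}
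Consider a definable family of $C^1$ submersions $\gamma\colon\Omega\to\RR^k$, each defined on an open set $\Omega\subset\II$ of full measure. Put $J=\det(D\gamma\,D\gamma^T)^{1/2}$, and let $\bar p$ be the density of the image of Lebesgue measure under $\gamma$. There is $C$, depending only on the family, such that for all $M\ge1$
\[
\vol\big\{z\in\Omega:\ \bar p(\gamma(z))\,J(z)\notin[1/M,M]\big\}\le C/M .
\]
\end{lemma}

\begin{proof}
The density exists by the coarea formula. The same formula and (T2) give
\[
\int_\Omega\bar p(\gamma(z))\,J(z)\,dz=\int\bar p(y)\,\cH^{\bar d-k}(\gamma^{-1}(y))\,dy\le C .
\]
Markov's inequality now bounds the upper tail.

For the lower tail let $j(y)$ be the infimum of $J$ on $\gamma^{-1}(y)$, for $y\in\gamma(\Omega)$. Given $\delta>0$, definable choice provides a section $\sigma$ of $\gamma$ with $J(\sigma(y))<j(y)+\delta$. These sections form a definable family, with $\delta$ as an extra parameter. Off a null set $\sigma$ is $C^1$ and $D\gamma\,D\sigma=I_k$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality then give
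\[
1\le J(\sigma(y))\det(D\sigma^TD\sigma)^{1/2}.
\]
Since $\sigma$ is injective, the area formula and (T2) yield
\[
\int_{\gamma(\Omega)}\frac{dy}{j(y)+\delta}\le\cH^k\big(\sigma(\gamma(\Omega))\big)\le C .
\]
Letting $\delta\to0$ we get $\int dy/j\le C$. If $\bar p(\gamma(z))J(z)<1/M$, then $y=\gamma(z)$ satisfies $\bar p(y)<1/(Mj(y))$. The set of such $z$ therefore has volume at most $\int dy/(Mj)\le C/M$.
\end{proof}

The second lemma says that the Rosenblatt map of a density of bounded variation typically has bounded distortion.

\begin{lemma}\label{distortion}
Let $\rho$ be a positive probability density on $\II$ with $\|\rho\|\le\Lambda$. Let $R$ be its Rosenblatt map and $DR$ the matrix of partial derivatives of $R$. There is $C$, depending only on $\Lambda$ and $\bar d$, such that for all $M\ge1$, outside a set of $\rho$-probability $C/M$,
\[
\|DR\|_{\mathrm{op}}\le CM^2\qquad\text{and}\qquad\|(DR)^{-1}\|_{\mathrm{op}}\le CM^{2\bar d-1}.
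\]
\end{lemma}

\begin{proof}
Let $\rho_i(z_{\le i})$ be the marginal density of the first $i$ coordinates, with $\rho_0=1$. Put $P_i=\int_0^{z_i}\rho_i(z_{<i},y)\,dy$, so that $R_i=P_i/\rho_{i-1}$. The matrix $DR$ is lower triangular, and almost everywhere
\begin{equation}\label{entries}
\dd_iR_i=\frac{\rho_i}{\rho_{i-1}},\qquad \dd_jR_i=\frac{\dd_jP_i-R_i\,\dd_j\rho_{i-1}}{\rho_{i-1}}\quad(j<i).
\end{equation}
The event $\rho_i<1/M$ has probability $\int\rho_i\mathbf 1\{\rho_i<1/M\}\le1/M$. For $j<i$, both $P_i$ and $\rho_{i-1}$ have variation at most $\Lambda$ along each $z_j$-line, so their $j$-th partial derivatives have $L^1$ norm at most $\Lambda$. As $\rho\le\Lambda$, each of these derivatives exceeds $M$ in absolute value with probability at most $\Lambda^2/M$. Outside all these events the entries of $DR$ are at most $CM^2$ and $\det DR=\rho\ge1/M$. Cramer's rule bounds the inverse.
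\end{proof}

\subsection{The delta method}

We state the next step for a general density, since we will need it again in \S\ref{sec:empirical}.

\begin{prop}\label{transfer}
Let $\nu$ and $\Phi$ be any reference density and its chart. Let $\mu$ be any positive Lipschitz probability density on $[0,1]^{\bar d}$ such that $\rho=(\mu/\nu)\circ\Phi$ satisfies $\|\rho\|\le\Lambda$. Let $\bT$ and $R$ be the Rosenblatt maps of $\mu$ and $\rho$, and put $\bL=D\bT$ and $\bS=\bL^{-1}\bL^{-T}$. Then
\begin{equation}\label{factor}
DR=(\bL\circ\Phi)\,D\Phi\qquad\text{almost everywhere}.
\end{equation}
For any feature $g$ and $v\sim\mu$, with constants that also depend on $\Lambda$,
\[
\log p_g(g(v))+\tfrac12\log\det\big(Dg\,\bS\,Dg^T\big)=O_*(1),\qquad \log^+\|\bL^{-1}\|_{\mathrm{op}}=O_*(1).
\]
\end{prop}

\begin{proof}
Write $z=\Phi^{-1}(v)$, so that $z\sim\rho$. The coordinate $z_i$ depends only on $v_{\le i}$ and is strictly increasing in $v_i$. For fixed $v_{<i}$, the map $v_{\ge i}\mapsto z_{\ge i}$ sends $\nu(\,\cdot\mid v_{<i})$ to Lebesgue measure. It therefore sends $\mu(\,\cdot\mid v_{<i})$ to $\rho(\,\cdot\mid z_{<i})$. Hence $R=\bT\circ\Phi$. Since $\bT$ is Lipschitz, the chain rule applies almost everywhere and gives \eqref{factor}.

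Put $\gamma=g\circ\Phi$, restricted to the open set of full measure on which it is a $C^1$ submersion. These maps form a definable family. By \eqref{factor},
\[
Dg\,\bS\,Dg^T=D\gamma\,(DR^TDR)^{-1}D\gamma^T .
\]
By Lemma \ref{distortion}, the logarithms of the eigenvalues of $DR^TDR$ are $O_*(1)$. In the notation of Lemma \ref{tamedelta} it follows that
\[
\tfrac12\log\det(Dg\,\bS\,Dg^T)=\log J(z)+O_*(1).
\]
Because $\rho\le\Lambda$, that lemma also gives $\log J(z)=-\log\bar p(\gamma(z))+O_*(1)$.

It remains to compare $\bar p$ with $p_g$, the density of the image of $\rho$ under $\gamma$. We have $p_g\le\Lambda\bar p$. In the other direction,
\begin{equation}\label{markov}
\mu\big(p_g(g(v))<\bar p(g(v))/M\big)=\int p_g\,\mathbf 1\{p_g<\bar p/M\}\le1/M .
\end{equation}
This proves the first estimate.

The components of $\Phi$ form a bounded definable family, so $\int_\II|\dd_j\Phi_i|\le C$. The second estimate follows from Markov's inequality, Lemma \ref{distortion} and the identity $\bL^{-1}=D\Phi\,(DR)^{-1}$.
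\end{proof}

Propositions \ref{chart} and \ref{transfer} together give our most general result.

\begin{theorem}[Delta method]\label{delta}
Let $\cE$ be a potential space, let $m\ge0$ and let $g$ be a feature. Uniformly in $G_0,\dots,G_m\in\cE$, for $v\sim\mu$,
\[
\log p_g(g(v))=-\tfrac12\log\det\big(Dg\,\bS\,Dg^T\big)+O_*(1),\qquad\log^+\|\bL^{-1}\|_{\mathrm{op}}=O_*(1).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
For (1), condition on $h$ and apply Theorem \ref{delta} with $m=0$ to the potential $G^h\in\cE$. Take $g(w)=w_U$, where $U=[d]\setminus A$. Its density is $Z_A/Z_{[d]}$, so
\begin{equation}\label{ratioeq}
\log\big(Z_A/Z_{[d]}\big)=-\tfrac12\log\det\Sigma_{UU}+O_*(1).
\end{equation}
Jacobi's identity for complementary minors gives $\det\Sigma_{UU}=\det H_{AA}/(\det L)^2$. By Lemma \ref{covariance}, $Z_{[d]}\det L=e^{-G^h(w)}$. Substituting these and taking a union bound over $A$ proves (1).

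For (2), apply Theorem \ref{delta} to the features $(h,w_U)$ and $w_U$. By \eqref{blocks}, the corresponding determinants are $\det\Sigma_{UU}$ and
\[
\det(\Sigma_{UU}+V_UV_U^T)=\det\Sigma_{UU}\cdot\det\big(I_m+V_U^T(\Sigma_{UU})^{-1}V_U\big).
\]
The marginal density of $h$ is $1$, so the information density satisfies
\begin{equation}\label{infodensity}
\log\frac{p(h,w_U)}{p(h)\,p(w_U)}=\tfrac12\log\det\big(I_m+V_U^T(\Sigma_{UU})^{-1}V_U\big)+O_*(1).
\end{equation}
For fixed potentials the left side is bounded, and its mean is $\mathcal I(h;w_U)$. An $O_*(1)$ term has uniformly bounded mean.
\end{proof}

The same proof gives the information carried by any feature $g(w)$ of the weights, such as a list of activations with independent gradients. One replaces $V_U$ by $Dg\,V$ and $\Sigma_{UU}$ by $Dg\,\Sigma\,Dg^T$.

\begin{corollary}\label{ratio}
In the setting of Example \ref{ex:pop} with $m=0$, let $w\sim\Pi^\pop_{n,\beta}$, $S=S_A(w)$ and $U=[d]\setminus A$. For every functional observable $\mathcal O$ supported on $S$ and every perturbation $\xi$, the full and renormalized susceptibilities of \cite{EM} satisfy
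\[
\chi^{\pop}_{n,\beta}(\mathcal O,\xi)=e^{O_*(1)}\det(\Sigma_{UU})^{-1/2}\,\chi^{\pop,\mathrm{ren}}_{n,\beta}(\mathcal O,\xi).
\]
\end{corollary}

\begin{proof}
The two susceptibilities differ by the factor $Z^S/Z^W=Z_A/Z_{[d]}$ \cite[\S3.1]{EM}. Apply \eqref{ratioeq}.
\end{proof}

The base point need not come from the posterior at which we measure.

\begin{corollary}\label{basepoint}
Let $Y$ be the error term in Theorem \ref{delta}, or the logarithm of the ratio in Theorem \ref{main}(1). If $v$ has any law $P$, then $\EE_P|Y|\le C\big(1+\mathrm{KL}(P\,\|\,\mu)\big)$.
\end{corollary}

\begin{proof}
We have $\EE_\mu e^{c|Y|}\le C$ for some $c>0$. The entropy inequality gives $c\,\EE_P|Y|\le\mathrm{KL}(P\|\mu)+\log\EE_\mu e^{c|Y|}$.
\end{proof}

\subsection{Examples}\label{sec:examples}

Take $d=2$, $m=0$ and $G_0=tK$, with $t=n\beta\to\infty$. The first two examples show that the familiar matrices cannot replace $H$.

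\begin{example}
Let $K=(w_2-w_1^2)^2$. Then $Z_{[2]}\asymp t^{-1/2}$, so Laplace's formula requires a determinant of order $t$. The Hessian has determinant $-8t^2(w_2-w_1^2)$, which has order $t^{3/2}$ at a posterior draw. The inverse of the posterior covariance has determinant of order $1$, because the valley is curved.
\end{example}

\begin{example}\label{ex:cross}
Let $K=w_1^2w_2^2$. Then $Z_{[2]}\asymp t^{-1/2}\log t$, and
\[
Z_{\{1\}}\asymp\min\big(1,1/(\sqrt t\,w_2)\big),\qquad Z_{\{2\}}\asymp\min\big(1,1/(\sqrt t\,w_1)\big).
\]
At a posterior draw $w_1w_2$ has order $t^{-1/2}$, and $a=-2\log w_1/\log t$ is asymptotically uniform on $[0,1]$. The regularized Gauss--Newton matrix has determinant $1+2t(w_1^2+w_2^2)=t^{\max(a,1-a)+o(1)}$, while the formula requires $t/(\log t)^2$. Direct calculation shows that the entries $L_{11},L_{21},L_{22}$ have orders $1/(w_1\log t)$, $\sqrt t\,w_2$ and $\sqrt t\,w_1$. These reproduce all three partition functions.
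\end{example}

\begin{example}[The base point matters]\label{ex:sharp}
If Laplace's formula held on all slices with some positive definite matrix, Hadamard's inequality would bound the ratio
\[
Q=\frac{Z_{\{1\}}Z_{\{2\}}}{Z_{[2]}Z_\emptyset}
\]
from above. In Example \ref{ex:cross} at the minimizer $w=0$ we have $Q\asymp\sqrt t/\log t$, so no matrix works there.

Now draw $w$ from $\Pi^\pop_{n,1}$ and measure at $\beta=n^{-\gamma}$, where $0<\gamma\le1/4$. With probability tending to $1/2$ both weights exceed $n^{-3/8}\ge t^{-1/2}$. On that event $Z_{\{1\}}Z_{\{2\}}\asymp1/(tw_1w_2)$, which has order $\sqrt n/t$. So $Q$ has order $\beta^{-1/2}/\log t$, and every matrix makes a logarithmic error of order at least $\log(1/\beta)$ on some slice.
\end{example}

\section{Empirical Posteriors}\label{sec:empirical}

\subsection{Convergence}

Example \ref{ex:emp} covers empirical posteriors whose losses span a finite-dimensional space. For other analytic models we compare with the population posterior. In this subsection $m=0$.

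\begin{assumption}\label{standard}
The function $f$ is $L^2(q)$-valued analytic near $W$, and $K$ has a zero without vanishing identically. There are finitely many maps $\pi_\alpha$, analytic near $[0,1]^d$, whose images of $[0,1]^d$ have union $W$, and there is $c_0>0$, such that for $y\in[0,1]^d$
\[
f(x,\pi_\alpha(y))=y^{k_\alpha}a_\alpha(x,y),\qquad y^{2k_\alpha}\le c_0K(\pi_\alpha(y)).
\]
Here $k_\alpha$ is a multi-index and $a_\alpha$ is $L^2(q)$-valued analytic near $[0,1]^d$.
\end{assumption}

This is Watanabe's standard form. It holds under his fundamental conditions \cite[Theorem 6.1]{Wat09}, and it is the form used in \cite{EM}. We will also use the asymptotics \cite[Chapters 6--7]{Wat09}
\begin{equation}\label{rlct}
Z(t):=\int_We^{-tK}\varphi\,dw\asymp t^{-\lambda}(\log t)^{\mathfrak m-1}\qquad(t\ge2),
\end{equation}
where $\lambda$ is the learning coefficient and $\mathfrak m\ge1$ its multiplicity. Superscripts indicate which posterior is used to define a quantity.

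\begin{theorem}\label{empirical}
Under Assumption \ref{standard}, draw the sample and then draw $w\sim\Pi^\emp_{n,\beta}$. The following hold for all $A\subset[d]$, uniformly over $0<\beta\le1$ and $n\beta\ge4$.
\begin{enumerate}
\item $\log Z^\emp_A=-n\beta K_n(w)+\log\varphi(w)-\frac12\log\det H^\emp_{AA}+O_p(1)$.
\item $L^\emp(L^\pop)^{-1}=I_d+O_p(\sqrt\beta)$.
\item $Z^\emp_A/Z^\emp_{[d]}=\big(1+O_p(\sqrt\beta)\big)\,Z^\pop_A/Z^\pop_{[d]}$.
\end{enumerate}
If instead $w\sim\Pi^\emp_{n,1}$, then (1) holds with error $O_p(1+\log(1/\beta))$.
\end{theorem}

\begin{proof}
Put $t=n\beta$ and
\[
\zeta_\alpha(y)=n^{-1/2}\sum_{j=1}^n\big(\EE_q\,a_\alpha(\cdot,y)-a_\alpha(x_j,y)\big).
\]
Cover $[0,1]^d$ by finitely many polydiscs on slight enlargements of which the series for $a_\alpha$ converges. Each Taylor coefficient of $\zeta_\alpha$ has root mean square at most the $L^2(q)$ norm of the corresponding coefficient of $a_\alpha$. Hence $\EE\|\zeta_\alpha\|_{C^1}\le C$. In the same way $K_n$ is almost surely $C^1$ on $W$. It therefore suffices to fix $b$ and work on the event that $\|\zeta_\alpha\|_{C^1}\le b$ for all $\alpha$. Constants now depend on $b$.

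Choose subanalytic functions $\alpha(w)$ and $y(w)$ with $\pi_{\alpha(w)}(y(w))=w$. Put $\sigma=\sqrt t\,y^{k_\alpha}$ and $\zeta=\zeta_\alpha(y)$, regarded as functions of $w$. Then
\[
tK_n=tK-\sqrt\beta\,\sigma\zeta,\qquad\sigma^2\le c_0tK .
\]
In particular
\begin{equation}\label{sandwich}
\tfrac12tK-C\le tK_n\le2tK+C .
\end{equation}

We use the reference density $\nu$ and chart $\Phi$ of the potential $G=tK/2$. We have
\[
\frac{e^{-tK_n}\varphi}{r_G}-\frac{e^{-tK}\varphi}{r_G}=\Big[\varphi\cdot\frac{e^{-G}}{r_G}\cdot e^{-G+\sigma^2/(2c_0)}\Big]\Psi(\sigma,\zeta),\qquad\Psi(\sigma,\zeta)=e^{-\sigma^2/(2c_0)}\big(e^{\sqrt\beta\sigma\zeta}-1\big).
\]
After composition with $\Phi$, the bracket and $e^{-tK}\varphi/r_G$ are bounded definable families, so they have bounded norm. The same is true of $\sigma/(1+\sigma)$ and of the coordinates of $y$. Along a line, $\alpha\circ\Phi$ changes value boundedly many times, and each $\zeta_\alpha$ is $C$-Lipschitz. Hence $\|\zeta\circ\Phi\|\le C$.

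As a function of $(\sigma/(1+\sigma),\zeta)\in[0,1)\times[-b,b]$, both the supremum and the Lipschitz constant of $\Psi$ are at most $C\sqrt\beta$. So the displayed difference, composed with $\Phi$, has norm at most $C\sqrt\beta$. By \eqref{sandwich}, \eqref{rlct} and Lemma \ref{majorant}, both $Z^\emp_{[d]}$ and $Z^\pop_{[d]}$ are at least $Z(2t)/C\ge\int r_G/C'$. After normalizing, the densities of the two posteriors in the chart satisfy
\begin{equation}\label{close}
\|\rho^\pop\|+\|\rho^\emp\|\le C,\qquad\|\rho^\emp-\rho^\pop\|\le C\sqrt\beta .
\end{equation}
Proposition \ref{transfer} now applies to $\Pi^\emp_{n,\beta}$, and (1) follows as in the proof of Theorem \ref{main}.

For (2) and (3) we first note that
\[
\int_\II\frac{(\rho^\emp)^2}{\rho^\pop}\le\frac{C}{Z(t)}\int_We^{-tK+2b\sigma}\varphi\,dw\le C\,\frac{Z(t/2)}{Z(t)}\le C .
\]
By Cauchy--Schwarz, a quantity bounded in probability under the population posterior is also bounded in probability under the empirical one. In particular this applies to $(DR^\pop)^{-1}$ and to the $1/\rho^\pop_i$.

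The functions $\rho_i$, $P_i$, $\dd_j\rho_{i-1}$ and $\dd_jP_i$ in \eqref{entries} are linear in $\rho$. By \eqref{close}, the empirical and population versions of each are bounded in $L^1(\II)$ and differ there by at most $C\sqrt\beta$. Since $\rho^\emp\le C$, they are $O_p(1)$ and their differences are $O_p(\sqrt\beta)$. The denominators in \eqref{entries} are bounded below in probability, so $DR^\emp-DR^\pop=O_p(\sqrt\beta)$. By \eqref{factor},
\[
L^\emp(L^\pop)^{-1}=DR^\emp(DR^\pop)^{-1}=I_d+O_p(\sqrt\beta).
\]

Let $p^\emp$, $p^\pop$ and $\bar p$ be the densities of $w_U$ under the two posteriors and under $\nu$, where $U=[d]\setminus A$. Then $|p^\emp-p^\pop|\le C\sqrt\beta\,\bar p$ by \eqref{close}, and $\bar p/p^\pop=O_p(1)$ by \eqref{markov}. This is (3).

Finally, \eqref{sandwich} at both temperatures and \eqref{rlct} bound the density of $\Pi^\emp_{n,1}$ with respect to $\Pi^\emp_{n,\beta}$ by $CZ(t/2)/Z(2n)\le C\beta^{-\lambda}$. On our event the error in (1) has exponential tails under $\Pi^\emp_{n,\beta}$, and the last claim follows.
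\end{proof}

At the temperature $\beta=1/\log n$ of \cite{WBIC}, the error at a Bayesian draw is thus $O_p(\log\log n)$. Example \ref{ex:sharp} shows, already at the population level, that a term of order $\log(1/\beta)$ cannot be avoided in general.

\subsection{Estimation in practice}

Return to the setting of Theorem \ref{main}. It suggests the following procedure.
\begin{enumerate}
\item Draw $h$, and then draw $w$ from $\Pi^h$.
\item For $i=1,\dots,d$, draw $N$ samples from the posterior restricted to $S_{\{i,\dots,d\}}(w)$.
\item Form $\widehat L$, $\widehat B$ and $\widehat\bL$ by replacing the covariances and means in Lemma \ref{covariance} with their sample versions.
\item For any sets of weights, evaluate the determinants in Theorem \ref{main}(1) and \eqref{infodensity}.
\end{enumerate}
The sets in the last step can be chosen after all the sampling is done.

\begin{prop}
Suppose the draws in step (2) are exact and independent. Let $\ell\ge1$ bound $|G_1|,\dots,|G_m|$ and the Lipschitz constants of all the $G^h$. Then $\widehat\bL\,\bL^{-1}=I+O_p(\ell/\sqrt N)$, uniformly in the potentials. If $N/\ell^2\to\infty$, every determinant in step (4) is estimated with relative error tending to zero in probability.
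\end{prop}

\begin{proof}
Each estimated entry is, up to a constant, a sample mean or sample covariance of variables bounded by $\ell$, with one factor bounded by $1$ in the second case. So $\widehat\bL-\bL=O_p(\ell/\sqrt N)$. Theorem \ref{delta} gives $\bL^{-1}=O_p(1)$, which proves the first claim. If $\widehat\bL=(I+E)\bL$ with $E$ small, the estimate of $\bS$ agrees with $\bS$ as a quadratic form up to a factor $1+O(\|E\|_{\mathrm{op}})$. The determinants in step (4) are ratios of principal minors of $\bS$.
\end{proof}

In Example \ref{ex:pop} with bounded $\epsilon_a$ we may take $\ell=O(1+n\beta)$. So, for $n\beta\ge1$, slightly more than $(n\beta)^2$ draws per slice suffice, although the ratios being estimated can involve powers of $n\beta$ that grow with $d$.

\appendix

\section{Greedy Selection of Components}\label{app:greedy}

Take $m=0$ and $w\sim\Pi$, where $\Pi\propto e^{-G}dw$ and $G\in\cE$. Define the \emph{restricted free energy}
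\[
\cF(A)=-\log Z_A(w)-G(w).
\]
Then $e^{-\cF(A)}$ is the mean of $e^{-(G(u)-G(w))}$ when the weights in $A$ are redrawn uniformly. So $\cF(A)$ measures the damage done by resampling these weights. A basic problem in locating a circuit is to find the $k$ weights for which this damage is greatest. The \emph{greedy algorithm} starts from $A_0=\emptyset$ and obtains $A_i$ from $A_{i-1}$ by adding the weight that maximizes $\cF$.

At a singular minimizer this can fail completely. For $G=t\prod_{i\in A^*}w_i^2$ and $w=0$, we have $\cF(A)=0$ unless $A$ contains all of $A^*$, whereas $\cF(A^*)\sim\frac12\log t$. At a posterior draw it succeeds for every potential.

\begin{theorem}
Uniformly in $G\in\cE$, there is a nonnegative random variable $Y=O_*(1)$ such that for all $A,A'\subset[d]$ and $k\le d$
\[
\cF(A)+\cF(A')\ge\cF(A\cup A')+\cF(A\cap A')-Y,\qquad\cF(A_k)\ge\max_{|A|=k}\cF(A)-Y .
\]
\end{theorem}

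\begin{proof}
Let $\Delta(A)=\det(H_{AA})^{1/2}$, the volume spanned by the columns of $L$ indexed by $A$. By Theorem \ref{main}, $E=\max_A|\cF(A)-\log\Delta(A)|$ is $O_*(1)$. The Hadamard--Fischer inequality says that $\log\Delta$ is submodular. This gives the first claim with $4E$ in place of $Y$.

For the second we adapt the argument of \c Civril and Magdon-Ismail \cite{CMI} for volumes. Let $\delta_i$ be the greatest distance from a column of $L$ to the span of the columns in $A_{i-1}$. The $\delta_i$ are nonincreasing. The column chosen at step $i$ lies at distance at least $e^{-2E}\delta_i$ from that span, so $\Delta(A_k)\ge e^{-2kE}\delta_1\cdots\delta_k$.

Choose an orthonormal basis whose first $i$ vectors span the columns in $A_i$, for each $i\le k$. In this basis the $i$-th coordinate of every column is at most $\delta_{\min(i,k)}$ in absolute value. So every $k\times k$ minor is at most $k!\,\delta_1\cdots\delta_k$ in absolute value. By Cauchy--Binet, $\Delta(A)\le k!\binom dk^{1/2}\delta_1\cdots\delta_k$ whenever $|A|=k$. Therefore
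\[
\cF(A_k)\ge\cF(A)-(2k+2)E-\log\Big(k!\tbinom dk^{1/2}\Big).\qedhere
\]
\end{proof}

\end{document}
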